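# A Short Proof for Approximate DBSCAN under Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Qiu and Yi on DBSCAN under pure differential privacy (DP). That theorem releases cluster spans with ratio $3+\eta$ in the radius and a bounded additive loss in the density threshold. We give each pair of grid cells one score, keep the pairs whose noisy score is large, and output the connected components. The analysis needs only a sensitivity count, a union bound and the triangle inequality. Since $\eta$ never enters, it also proves more: the ratio is exactly $3$, and the factor $(1+8\sqrt d/\eta)^d$ in the additive loss becomes $2^{O(d)}$. Evaluating the score on a lattice recovers linear running time at ratio $3+\eta$.

## 1 Introduction

### 1.1 DBSCAN

DBSCAN [7] groups points by density. Let $P$ be a multiset of $n$ points in $\mathcal L=[0,1]^d$, and write $\mathrm{dist}$ for Euclidean distance. Given reals $r,k>0$, a point $p\in P$ is an $(r,k)$-*core point* if at least $k$ points of $P$, including $p$, are at distance less than $r$ from it. Join two core points when their distance is less than $r$. The connected components are the $(r,k)$-*clusters*, and $\mathcal C(r,k)$ denotes the set of them. The task is to describe $\mathcal C(\alpha,\mathrm{MinPts})$ for a given $\alpha\in(0,1)$ and a positive integer $\mathrm{MinPts}$.

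### 1.2 Approximate DBSCAN

Gan and Tao [8] relaxed this task by accepting any output sandwiched between the clusterings at two radii. Qiu and Yi [12] showed that private cluster labels cannot meet such a guarantee, and proposed releasing regions instead. The *span* of a cluster $C\in\mathcal C(r,k)$ is
$$\mathrm{Span}(C)=\{l\in\mathcal L:\mathrm{dist}(l,p)<r\text{ for some }p\in C\}.$$
As in the proofs of [12], the span uses the cluster's own radius $r$.

**Definition 1.1 (Approximate spans [12]).** A family $\mathcal S$ of subsets of $\mathcal L$ is *$(\rho,\tau)$-approximate* if

1. every $C_1\in\mathcal C(\alpha,\mathrm{MinPts})$ is contained in some $S\in\mathcal S$, and
2. every $S\in\mathcal S$ is contained in $\mathrm{Span}(C_2)$ for some $C_2\in\mathcal C(\rho\alpha,\mathrm{MinPts}-\tau)$.

A mechanism is *$(\rho,\tau;\beta)$-accurate* if, on every input, it returns such a family with probability at least $1-\beta$.

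### 1.3 DBSCAN under Differential Privacy

The main theorem of [12] is the following. Throughout, $\varepsilon>0$ and $0<\beta<1$, and logarithms inside $O(\cdot)$ are taken to be at least $1$.

**Theorem 1.2 ([12, Theorem 5.2]).** *Let $0<\eta\le4$. For some*
$$\tau=O\left(\Big(1+\frac{8\sqrt d}{\eta}\Big)^d\cdot\frac d\varepsilon\log\frac d{\alpha\beta}\right)$$
*and every $\mathrm{MinPts}>\tau$, there is an $\varepsilon$-DP mechanism that is $(3+\eta,\tau;\beta)$-accurate.*

The original proof is the only one we know of. It privatizes a histogram on a grid whose width shrinks with $\eta$, sums the noisy counts around each cell, and adds an offset for the accumulated noise. A first geometric argument shows that each selected cell lies within $(1+\eta/2)\alpha$ of a core point at radius $(2+3\eta/4)\alpha$. A second one handles the merging of cells at radius $(3+\eta)\alpha$.

Qiu and Yi also obtain $O(n)$ time for constant $d$ and $\eta$. For this they substitute a truncated histogram, which needs a computation of its joint density, a new error bound and three sampling routines.

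### 1.4 Our Contributions

**(1) A shorter proof of a stronger theorem (Section 3).** We privatize the decision to join two cells, rather than the numbers of points in them. Selecting cells and merging them become a single test with a single noise variable, so there is no histogram, no neighborhood sum and no separate analysis of core cells. The test uses exact distances, so there are also no rounding errors to track. We obtain $\rho=3$, the value of the lower bound in [12, Theorem 4.2], with a $\tau$ that does not involve $\eta$.

**(2) Linear time from the same proof (Section 4).** Evaluating the test on a lattice gives ratio $3+\eta$ in $O(n)$ time with the same $\tau$. No new privacy or noise analysis is needed.

### 1.5 Other Related Work

The graph on cells that we privatize comes from the non-private algorithms of Gunawan [9], Gan and Tao [8], and de Berg, Gunawan and Roeloffzen [5]. The use of a grid with Laplace noise follows [12], where the factor $3$ also arises from three steps of length about $\alpha$.

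Our dense locations form what topological data analysis calls the multicover. Its stability, and its comparison with DBSCAN-type constructions through the triangle inequality, appear in Blumberg and Lesnick [3] and Blaser et al. [2, Theorems 3.7 and 5.1]. Lemma 3.2 is an observation of the same kind. What we add is the pair score (1) and the resulting proof.

Treating zero entries implicitly, as we do in Section 4, is due to Cormode et al. [4]; see [10] for sparse histograms on a word RAM. A threshold so high that fewer than one zero entry survives on average is also used in [11, Lemma A.3]. Sampling by geometric gaps is standard [1].

## 2 Preliminaries

As in [12], two datasets are *neighbors* if one is obtained from the other by adding a point. A mechanism $\mathcal M$ is *$\varepsilon$-DP* if $\Pr[\mathcal M(P)\in O]\le e^\varepsilon\Pr[\mathcal M(P')\in O]$ for all neighbors $P,P'$ and all sets $O$ of outputs.

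The distribution $\mathrm{Lap}(b)$ has density $e^{-|z|/b}/(2b)$, so $\Pr[|\mathrm{Lap}(b)|\ge u]=e^{-u/b}$ for $u\ge0$. We use one fact about privacy.

**Theorem 2.1 (Laplace mechanism with post-processing [6]).** *Suppose that a vector-valued function $f$ satisfies $\|f(P)-f(P')\|_1\le\kappa$ for all neighbors $P,P'$. Add independent $\mathrm{Lap}(\kappa/\varepsilon)$ noise to each coordinate of $f(P)$. Then releasing any fixed function of the result is $\varepsilon$-DP.*

We also use the volume of a ball of radius $R$ in $\mathbb R^d$. It equals $\pi^{d/2}R^d/\Gamma(d/2+1)$, which is at most $(2\pi eR^2/d)^{d/2}$ because $\Gamma(u+1)\ge(u/e)^u$.

## 3 DP-DBSCAN on a Noisy Cell Graph

This section gives an $\varepsilon$-DP mechanism that is $(3,\tau;\beta)$-accurate, where
$$\kappa=154^d,\qquad \tau=4\kappa\cdot\frac d\varepsilon\ln\frac{2d}{\alpha\beta}.$$

Tile $\mathbb R^d$ by the half-open cubes $w\,(v+[0,1)^d)$, $v\in\mathbb Z^d$, of width $w=\alpha/\sqrt d$. The cubes that meet $\mathcal L$ are the *cells*, and they form a set $\mathcal X$ with
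$$|\mathcal X|\le(1+\sqrt d/\alpha)^d\le(2d/\alpha)^d.$$
Any two locations in one cell are less than $\alpha$ apart.

For $x\in\mathbb R^d$, let $N(x)$ be the multiset of points of $P$ at distance less than $\alpha$ from $x$. The *score* of a pair of cells $X,Y$, possibly equal, is
$$s(X,Y)=\max_{\substack{x\in X,\ y\in Y\\ \mathrm{dist}(x,y)<\alpha}}\min\big(|N(x)|,\,|N(y)|\big),\tag{1}$$
where an empty maximum is $0$.

If $x$ and $y$ ranged only over input points, then $s(X,Y)\ge\mathrm{MinPts}$ would be the usual non-private rule for joining two cells. Letting them range over all locations makes the score insensitive to any one point.

> **Algorithm 1: DP Approximate DBSCAN by Pair Scores**
>
> 1. For each $(X,Y)\in\mathcal X^2$, draw an independent $Z_{XY}\sim\mathrm{Lap}(\kappa/\varepsilon)$. *Keep* the pair if $s(X,Y)+Z_{XY}\ge\mathrm{MinPts}-\tau/2$.
> 2. Regard the kept pairs as undirected edges (loops allowed) on the cells that occur in them. For each connected component, output the union of its cells, intersected with $\mathcal L$.

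### 3.1 Sensitivity of the Scores

**Lemma 3.1.** *Adding a point $p$ to $P$ changes at most $\kappa$ scores, each by at most $1$.*

*Proof.* Each $|N(x)|$ changes by at most $1$, and the range of the maximum in (1) does not depend on $P$. So each score changes by at most $1$.

If $s(X,Y)$ changes, then $p$ is within $\alpha$ of $x$ or of $y$ for some pair $(x,y)$ in that range. Both $x$ and $y$ are then within $2\alpha$ of $p$, so $X$ and $Y$ lie in the ball of radius $3\alpha$ about $p$. This ball has volume at most $(18\pi e)^{d/2}w^d$. It therefore contains at most $(18\pi e)^d<\kappa$ ordered pairs of cells. ∎

### 3.2 Dense Locations

Assume $\mathrm{MinPts}>\tau$, and call $x\in\mathbb R^d$ *dense* if $|N(x)|\ge\mathrm{MinPts}-\tau$. In particular, $N(x)$ is then nonempty.

**Lemma 3.2.** *For each dense $x$, a unique cluster $C(x)\in\mathcal C(3\alpha,\mathrm{MinPts}-\tau)$ contains $N(x)$. If $x$ and $y$ are dense and $\mathrm{dist}(x,y)<\alpha$, then $C(x)=C(y)$.*

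*Proof.* For such $x$ and $y$, any two points of $N(x)\cup N(y)$ are less than $\alpha+\alpha+\alpha$ apart, and there are at least $\mathrm{MinPts}-\tau$ of these points. So they are all core points of a single $(3\alpha,\mathrm{MinPts}-\tau)$-cluster. Since clusters are disjoint, the case $y=x$ gives the first claim, and the general case gives the second. ∎

### 3.3 From Components to Spans

**Theorem 3.3 (Ratio 3).** *Algorithm 1 is $\varepsilon$-DP. If $\mathrm{MinPts}>\tau$, it is $(3,\tau;\beta)$-accurate.*

*Proof.* Privacy follows from Lemma 3.1 and Theorem 2.1. For accuracy, each noise variable satisfies
$$\Pr\big[|Z_{XY}|\ge\tau/2\big]=\Big(\frac{\alpha\beta}{2d}\Big)^{2d}\le\frac{\beta}{|\mathcal X|^2}.\tag{2}$$
By a union bound, with probability at least $1-\beta$ all pairs satisfy
$$s(X,Y)\ge\mathrm{MinPts}\ \Longrightarrow\ (X,Y)\text{ is kept}\ \Longrightarrow\ s(X,Y)\ge\mathrm{MinPts}-\tau.\tag{3}$$
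We check Definition 1.1 on this event.

*First condition.* Let $p\in X$ and $q\in Y$ be $(\alpha,\mathrm{MinPts})$-core points, possibly equal, with $\mathrm{dist}(p,q)<\alpha$. Taking $x=p$ and $y=q$ in (1) shows that $(X,Y)$ is kept. Hence the cells that meet a given cluster all belong to one component.

*Second condition.* By Lemma 3.2, all dense locations $x$ in one cell have the same cluster $C(x)$. By (3), the cells of a kept pair contain dense locations less than $\alpha$ apart, so these have the same cluster too. Thus a single cluster $C$ serves a whole component. Each cell of the component contains a dense $x$, and so lies within $2\alpha$ of any point of $N(x)\subseteq C$. The set output for the component is therefore contained in $\mathrm{Span}(C)$. ∎

*Proof of Theorem 1.2.* Increasing the radius only enlarges clusters and their spans, so a $(3,\tau;\beta)$-accurate mechanism is $(3+\eta,\tau;\beta)$-accurate. For $\eta\le4$ we have $1+8\sqrt d/\eta\ge1+2\sqrt d$, which exceeds $154$ for all but finitely many $d$. Hence $\kappa=O\big((1+8\sqrt d/\eta)^d\big)$ with an absolute constant, and $\tau$ has the required order. ∎

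**Remark.** The constant in the last comparison can be taken to be $1$ when $\eta\le1/20$, but it is very large if all $d$ and all $\eta\le4$ are to be covered. For small $d$ and $\eta=4$, the default in the experiments of [12], their explicit bound on $\tau$ is smaller than ours. We claim no practical improvement there.

## 4 A Linear-Time Implementation

Theorems 1.2 and 3.3 make no claim about running time. We now recover the linear-time version of Theorem 1.2 [12, Corollary 6.3]. Like [12], we work on a real RAM. Arithmetic, floors, logarithms, exponentials, uniform random draws and hash-table operations have unit cost.

**Theorem 4.1 (Linear Time).** *Let $\eta>0$, let $\tau$ be as in Section 3, and let $\mathrm{MinPts}>\tau$. There is an $\varepsilon$-DP, $(3+\eta,\tau;\beta)$-accurate algorithm. For constant $d$ and $\eta$ and for $n\ge1$, it takes $O(n)$ time, both in expectation and with probability at least $1-2^{-n}$.*

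*Proof.* Put $r=(1+\eta/3)\alpha$ and $t=\lceil1+3/\eta\rceil$. Use $r$ in place of $\alpha$ to define the cells, $N$ and $s$, leaving $\kappa$ and $\tau$ unchanged. Cut each cell into $t^d$ equal subcubes and call their centers *probes*. Run Algorithm 1 with $x$ and $y$ in (1) restricted to probes.

**Privacy and accuracy.** The probes do not depend on $P$, and the number of cells has not increased. So the proofs of privacy, of (3) and of the second condition apply as written, now giving the radius $3r=(3+\eta)\alpha$.

For the first condition, replace $p$ and $q$ by the nearest probes $x$ and $y$ in their own cells. Each moves by at most $r/(2t)\le(r-\alpha)/2$. Hence $\mathrm{dist}(x,y)<r$, and the $r$-balls about $x$ and $y$ contain the $\alpha$-balls about $p$ and $q$, respectively. So $s(X,Y)\ge\mathrm{MinPts}$ as before.

**Time.** The probes lie on a lattice of spacing $r/(t\sqrt d)$, so those within $r$ of a given location can be listed in $O(1)$ time. One pass over $P$ finds the $O(n)$ probes with $|N(x)|>0$, together with their counts. One pass over these probes finds the $O(n)$ positive scores, and we test those pairs directly.

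Each pair of score zero must be kept independently with the same probability
$$\lambda=\tfrac12\,e^{-\varepsilon(\mathrm{MinPts}-\tau/2)/\kappa}\le\frac1{2|\mathcal X|^2},$$
where the bound follows from (2) and $\mathrm{MinPts}>\tau$. Number all pairs lexicographically, mark each independently with probability $\lambda$, and keep the marked pairs of score zero.

The gaps between marks are independent geometric variables, each generated as $\lceil\ln U/\ln(1-\lambda)\rceil$ with $U$ uniform in $(0,1)$. So $K$ marks cost $O(K+1)$ time, where
$$\mathbf E[K]\le\tfrac12,\qquad \Pr[K\ge n]\le\binom{|\mathcal X|^2}{n}\lambda^n\le2^{-n}.$$

Finally, a graph search finds the components in $O(n+K)$ time. We output them as lists of cells, shuffling both the lists and their entries so that the order reveals nothing. ∎
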